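# Beyond the Single Network: Sharp Oracle Inequalities for Subsample Ensembles and Deep Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** General risk bounds for bagged estimators are usually inherited from their members, so they cannot show that averaging helps. We prove that subsampling and averaging remove an error that no single fit can avoid. First, take any learning algorithm and any Lipschitz, strongly convex loss, and average two or more fits on subsamples of size $r$. The expected population risk is then at most the expected *training* loss of one fit plus $C\mathcal I\{1/r+1/(n-r)\}$, where $\mathcal I$ is the information a fit retains about its data. Consequently, bagged empirical risk minimization over $M$ functions attains the optimal aggregation rate $(\log M)/n$. Second, we prove a high-probability bound and show that the worst-case excess risk has a polynomial tail of index exactly $(n-r)/r$. Third, we carry both results to the Cox partial likelihood. The ensemble of approximately trained networks satisfies a fast-rate oracle inequality with leading constant one, without proportional hazards or positivity at the end of follow-up. Lower bounds in correctly specified Cox models show that the dependence on the subsample size is sharp up to a logarithm.

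## 1 Introduction

Deep neural networks (DNNs) are often trained on random subsamples and then averaged. The method goes back to bagging (Breiman, 1996) and has become a basis for inference with DNNs (Meng and Li, 2025; Ghosal, Meng and Li, 2026; Ghosal, Meng, Sun and Li, 2026). Less is known about what the average gains in risk, how the training loss of its members passes to the population, and how these depend on the subsample size.

Our starting point is the nonparametric Cox model, in which the hazard given covariates $\mathbf X$ is

$$\lambda(t\mid \mathbf X)=\lambda_0(t)\exp\{g_0(\mathbf X)\}. \tag{1}$$

For a network $\hat g$ that approximately maximizes the partial likelihood over a class $\mathcal F$, Ghosal, Meng and Li (2026, Theorem 2) bound the population risk $R$ by

$$\mathbb E R(\hat g)-R(g_0)\le 2\,(\text{optimization gap})+C\inf_{g\in\mathcal F}\|g-g_0\|_\infty^2+C\,\frac{\text{complexity}}{n}.$$

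Such a bound compares $\hat g$ with the best network only when (1) holds and the approximation error is small. A *sharp* oracle inequality bounds $R(\hat g)-\inf_{\mathcal F}R$ itself, however poor the model or the architecture may be.

For $M$ candidate functions, this is the problem of model selection aggregation. Its optimal rate is $(\log M)/n$ (Tsybakov, 2003; Audibert, 2009). Estimators that return a single candidate achieve only $\sqrt{(\log M)/n}$ (Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008). The standard optimal procedures were designed for the purpose. They use exponential weights over the class or solve a second optimization problem over mixtures (Catoni, 2004; Audibert, 2007; Lecué and Mendelson, 2009; Lecué and Rigollet, 2014).

The theory of bagging has developed separately. Bühlmann and Yu (2002) computed its smoothing effect on threshold rules, and Soloff, Barber and Willett (2024) proved that it is stable. Maillard, Arlot and Lerasle (2021) transferred oracle inequalities from members to their average by Jensen's inequality. The closest optimality results concern noiseless classification, where bagging is an optimal PAC learner (Larsen, 2023) and a vote of three fits is optimal in expectation (Aden-Ali et al., 2024). To our knowledge, bagging has not been shown to attain the aggregation rate. Our results have three parts.

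1. **From training loss to ensemble risk.** For every base learner, we prove in expectation that
$$\text{risk of the ensemble}\le\text{training loss of a member}+C\cdot\text{complexity}\cdot\Big(\frac1r+\frac1{n-r}\Big).$$
Two members suffice. Half-sampling and Breiman's bootstrap therefore turn empirical risk minimization into an optimal aggregation procedure.

2. **The exact tail index.** At confidence $1-\delta$, the excess risk is of order $\{\log M+\delta^{-r/(n-r)}\}/r$, up to a power of $\log(1/\delta)$ in the second term. The confidence term adds to the complexity and does not multiply it. Its exponent cannot be improved.

3. **Sharp oracle inequalities under partial likelihood.** Both bounds hold for the ensemble of Ghosal, Meng and Li (2026), with covariate effects that may vary arbitrarily over time subject to a bound. In expectation, the approximation error and the optimization gap both have coefficient one.

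Several ingredients are known. The gain from averaging is the ambiguity term of Krogh and Vedelsby (1995). Setting a negative quadratic term against an empirical process is standard in aggregation (Audibert, 2004; Liang, Rakhlin and Sridharan, 2015). Measuring overfitting by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017), whose bound for a single fit has order $\sqrt{\mathcal I/r}$. The new steps are an identity that ties a member's overfitting to its disagreement with another member, and an argument that extracts a deviation bound from rare subsamples.

Section 2 describes the networks and the survival model, and Section 3 defines the ensemble. Section 4 states the results, and Section 5 concludes. Proofs are in the appendix.

### 1.1 Notation

The observations $D_1,\dots,D_n$ are independent with law $P$. We write $Ph=\int h\,dP$, $P_S h$ for the average of $h(D_i)$ over $i\in S$, and $P_n$ for the full sample average. The norms of $L_2(P)$ and $L_2(P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. Constants $c,C>0$ may change between occurrences. All maps and suprema are assumed measurable.

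## 2 Preliminaries

### 2.1 Multilayer Neural Networks

For a class $\mathcal F$, let $e^{\mathcal H}$ be the smallest size of a subset that approximates every element of $\mathcal F$ within $1/n$ in supremum norm.

Our main example is the class $\mathcal F(L,\mathbf p,s,F)$ of functions $g=f-f(\mathbf 0)$ on $[0,1]^{p_0}$ with $\|g\|_\infty\le F$. Here $f$ is a ReLU network with $L$ hidden layers, widths $\mathbf p$, and at most $s$ nonzero parameters, each in $[-1,1]$. If the depth and widths are $O(n)$, Lemma 5 of Schmidt-Hieber (2020) gives

$$\mathcal H\le CsL\log n. \tag{2}$$

### 2.2 Partial Likelihood without Proportional Hazards

In the survival setting, $D=(T,\Delta,\mathbf X)$ consists of a follow-up time, an event indicator and covariates. Put $Y(t)=\mathbb I(T\ge t)$ and $N(t)=\Delta\,\mathbb I(T\le t)$. We assume that $N$ has intensity $Y(t)\lambda(t\mid\mathbf X)$ with respect to the observed history. Thus $\lambda$ is the cause-specific hazard, and it need not satisfy (1).

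Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to the law of $\mathbf X$ given $T\ge t$. Define $\bar\lambda(t)=\mathbb E_t\lambda(t\mid \mathbf X)$ and $\mu_g(t)=\mathbb E_te^{g(\mathbf X)}$. The population risk and the training loss on an index set $S$ are

$$R(g)=\mathbb E\big[\Delta\{\log\mu_g(T)-g(\mathbf X)\}\big],\qquad R_S(g)=\frac1{|S|}\sum_{i\in S}\Delta_i\Big\{\log\frac{\sum_{j\in S}Y_j(T_i)e^{g(\mathbf X_j)}}{\sum_{j\in S}Y_j(T_i)}-g(\mathbf X_i)\Big\}.$$

Up to terms free of $g$, these are the negative population and sample log partial likelihoods. Both are 2-Lipschitz in supremum norm.

Set

$$\tau_n=\sup\{t:P(T\ge t)\ge 1/n\},\qquad \Lambda_*=1+\int_0^{\tau_n}\bar\lambda(t)\,dt.$$

Then $P(T>\tau_n)\le1/n$. Since $P(T\ge t)\le\exp(-\int_0^t\bar\lambda)$, we always have $\Lambda_*\le1+\log n$. If a fixed fraction of subjects remains at risk when the study ends, $\Lambda_*$ is bounded.

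## 3 The Ensemble Subsampling Learner

A base learner maps $r$ observations and an independent random seed to a function $\hat f\in\mathcal F$.

> **Algorithm 1: Ensemble subsampling**
>
> 1. Choose $1\le r<n$ and $B\ge2$.
> 2. Draw independent uniform subsets $S_1,\dots,S_B$ of $\{1,\dots,n\}$, each of size $r$.
> 3. Run the base learner on each subsample, in random order and with a fresh seed, to obtain $\hat f_{S_1},\dots,\hat f_{S_B}$.
> 4. Return $\hat f_B=B^{-1}\sum_{b}\hat f_{S_b}$.

We write $S$ for a generic subsample and $O$ for its complement, the out-of-bag set. In the Cox setting we write $\hat g$ for $\hat f$. The excess risk is

$$\mathcal E(\hat f_B)=R(\hat f_B)-\inf_{f\in\mathcal F}R(f).$$

Let $\mathcal I$ be the mutual information between the output of the base learner and its $r$ training observations. If $\mathcal F$ has $M$ elements, then $\mathcal I\le\log M$.

## 4 Theoretical Results

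We first treat general losses. The risk $R$ is defined on the convex hull of $\mathcal F$, and $R(f)=P\ell_f$ for $f\in\mathcal F$, where $\ell_f$ is integrable.

**Condition 1.** For some $\beta>0$, we have $|\ell_f-\ell_{f'}|\le\beta$ for all $f,f'\in\mathcal F$. Moreover, for all $f_1,\dots,f_B\in\mathcal F$,

$$R\Big(\frac1B\sum_b f_b\Big)\le\frac1B\sum_bR(f_b)-\frac1{\beta B^2}\sum_{b,b'}\|\ell_{f_b}-\ell_{f_{b'}}\|^2.$$

A loss that is $K$-Lipschitz and $\mu$-strongly convex on the interval of possible predictions satisfies this with $\beta=4K^2/\mu$. Squared loss with responses and predictions in $[-1,1]$ has $\beta=32$. The condition requires neither a convex class nor a correct model.

**Theorem 1 (Training loss controls ensemble risk).** *Suppose Condition 1 holds, and let the base learner be arbitrary.*

*(i) Algorithm 1 satisfies*

$$\mathbb ER(\hat f_B)\le\mathbb E\,P_S\ell_{\hat f_S}+4\beta\,\mathcal I\Big(\frac1r+\frac1{n-r}\Big). \tag{3}$$

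*The last term may be replaced by $\mathfrak C_r+\mathfrak C_{n-r}$, where*

$$\mathfrak C_k=\mathbb E\sup_{f,f'\in\mathcal F}\Big\{(P_k-P)(\ell_f-\ell_{f'})-\frac{\|\ell_f-\ell_{f'}\|^2}{4\beta}\Big\}.$$

*(ii) Suppose $|\mathcal F|=M\ge2$, and let each $S_b$ instead consist of $n$ draws with replacement, with $P_S$ counting multiplicities. Then (3) holds with last term $C\beta(\log M)/n$, for an absolute constant $C$.*

An empirical risk minimizer has expected training loss at most $\inf_{\mathcal F}R$. This gives the following consequence.

**Corollary 1 (Bagging is an optimal aggregation procedure).** *Under Condition 1, average $B\ge2$ empirical risk minimizers over $M\ge2$ functions, computed on random half-samples or on bootstrap samples. Then*

$$\mathbb E\,\mathcal E(\hat f_B)\le C\beta\,\frac{\log M}{n}.$$

The excess risk of an average can be negative, so Corollary 1 does not imply a bound in probability. Exponential weights, for example, can have excess risk of order $n^{-1/2}$ with probability bounded away from zero (Dai, Rigollet and Zhang, 2012). To control deviations, we ask that the members nearly minimize their training loss.

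**Condition 2.** For a constant $Q\ge0$, almost surely

$$P_S\ell_{\hat f_S}\le\min_{f\in\mathcal F}P_S\ell_f+Q+\beta\zeta_S/r.$$

Here $\zeta_S\ge0$ is a symmetric function of the observations in $S$ with $\mathbb Ee^{\zeta_S}\le2$.

For ordinary losses one may take $\zeta_S=0$. The extra term will absorb the dependence through risk sets in the partial likelihood.

**Theorem 2 (Deviation bound).** *Suppose Conditions 1 and 2 hold, $2\le|\mathcal F|=M<\infty$, and $r\le\rho_0n$ for some $\rho_0<1$. For $\delta\in(0,1)$, put $y=\log(e/\delta)$ and $u=1+ry/n$. With probability at least $1-\delta$,*

$$\mathcal E(\hat f_B)\le2Q+C\beta\Big\{\frac{\log M+u^{C}\,\delta^{-r/(n-r)}}{r}+\frac yB\Big\}, \tag{4}$$

*where $C$ depends only on $\rho_0$.*

Take $B\ge n$. If $r/n$ is fixed, the optimal remainder $O\{(\log M)/n\}$ holds with probability $1-(\log M)^{-a}$, for every $a<(n-r)/r$. If $r=n^\alpha$ with $\alpha<1$, the remainder is $O\{(\log M)/r\}$ with probability $1-\exp(-n^{1-\alpha})$.

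We now return to survival data. The expected optimization gap of a member is

$$\mathcal Q_r=\mathbb E\Big\{R_S(\hat g_S)-\inf_{g\in\mathcal F}R_S(g)\Big\}.$$

**Condition 3.** For constants $F,\kappa\ge1$, every $g\in\mathcal F$ satisfies $\|g\|_\infty\le F$, and $\lambda(t\mid\mathbf x)\le\kappa\bar\lambda(t)$ for all $t$ and $\mathbf x$.

The hazard bound holds whenever $\lambda(t\mid\mathbf x)=\lambda_0(t)e^{g_0(t,\mathbf x)}$ with $g_0$ bounded. No smoothness is needed, and hazards may cross.

**Theorem 3 (Sharp oracle inequalities for Cox ensembles).** *Suppose Condition 3 holds, and let*

$$\epsilon_{n,r}=\Lambda_*\{1+\min(\mathcal I,\mathcal H)\}\Big(\frac1r+\frac1{n-r}\Big).$$

*(i) For every base learner, with $C$ depending only on $F$ and $\kappa$,*

$$\mathbb ER(\hat g_B)\le\mathbb ER_S(\hat g_S)+C\epsilon_{n,r},\qquad \mathbb ER(\hat g_B)\le\inf_{g\in\mathcal F}R(g)+\mathcal Q_r+C\epsilon_{n,r}.$$

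*(ii) Suppose $r\le\rho_0n$ and $R_S(\hat g_S)\le\inf_{\mathcal F}R_S+Q$ almost surely. Then (4) holds with $\beta$ replaced by $\Lambda_*$ and $\log M$ by $\mathcal H$. The constant depends only on $F$, $\kappa$ and $\rho_0$.*

**Corollary 2 (Deep Cox ensembles).** *Suppose Condition 3 holds and $r=\lfloor n/2\rfloor$.*

*(i) For the network class of Section 2.1,*

$$\mathbb E\,\mathcal E(\hat g_B)\le\mathcal Q_r+C\Lambda_*\frac{sL\log n}{n}.$$

*(ii) Consider networks of any size with outputs clipped to $[-F,F]$. Starting independently of the data, train their parameters by*

$$\boldsymbol\vartheta_k=\boldsymbol\vartheta_{k-1}-\eta_k\mathbf G_k+\sigma_k\boldsymbol\xi_k,\qquad k=1,\dots,K.$$

*Here $\eta_k,\sigma_k>0$ are fixed, $\mathbf G_k$ is a stochastic gradient clipped to $|\mathbf G_k|\le1$, and $\boldsymbol\xi_k$ is fresh standard Gaussian noise. Then*

$$\mathbb ER(\hat g_B)\le\mathbb ER_S(\hat g_S)+\frac{C\Lambda_*}{n}\Big(1+\sum_{k=1}^K\frac{\eta_k^2}{\sigma_k^2}\Big).$$

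Under the conditions of Ghosal, Meng and Li (2026), $\Lambda_*$ is bounded and the remainder in (i) has the same order as their statistical error. The ensemble thus gains the leading constant one at no cost in rate. Part (ii) involves neither the number of parameters nor a global optimizer.

The last theorem shows that averaging is necessary and that the form of these bounds cannot be substantially improved.

**Theorem 4 (Lower bounds).** *The following hold in correctly specified Cox models where $F$, $\kappa$ and $\Lambda_*$ are bounded by an absolute constant for large $n$.*

*(i) There is a two-element class $\mathcal F$ such that, for large $n$, every estimator with values in $\mathcal F$ has worst-case expected excess risk at least $cn^{-1/2}$.*

*In (ii) and (iii), let $r/n\to\rho\in(0,1)$ and $B\to\infty$, and let every member maximize its partial likelihood exactly.*

*(ii) For each integer $k\ge1$, there is a sequence of models and classes with $\log M\le Ck\log\{e/(1-\rho)\}$ such that*

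$$\liminf_n\ n\,\mathbb E\,\mathcal E(\hat g_B)\ge ck\Big(\frac1\rho+\frac1{1-\rho}\Big).$$

*(iii) For each $a\ge1$, there is a sequence of models and two-element classes such that*

$$\liminf_n\ \mathbb P\Big\{\mathcal E(\hat g_B)>\frac a{2n}\Big\}\ge\Phi\Big(-1-\sqrt{2(\rho^{-1}-1)\log a}\Big).$$

*The right side is $a^{-(1-\rho)/\rho-o(1)}$ as $a\to\infty$.*

Part (ii) matches Theorem 3(i) up to the factor $\log\{e/(1-\rho)\}$. Small subsamples give inaccurate members, while nearly full subsamples give members too similar for averaging to help. Part (iii) matches the exponent in (4). The star algorithm (Audibert, 2007) and $Q$-aggregation (Lecué and Rigollet, 2014) have exponential tails, so they retain an advantage at very high confidence levels.

## 5 Conclusion

Ordinary bagging attains the optimal aggregation rate, using only the base learner and equal weights. The subsampling fraction governs both the worst-case expected excess risk and its tail index. For deep Cox models, the ensemble competes with the best network even when hazards are not proportional.

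These results concern risk. They do not verify the pointwise bias conditions needed for Wald intervals, and they retain a bounded envelope for the networks. The exact tail index for sampling with replacement remains open.

## Appendix: Proofs

Write $m=n-r$ and, until Section A.5, $\rho=r/n$. Under Condition 1 we divide the losses, the risk and $Q$ by $\beta$, and so assume $\beta=1$.

### A.1 Auxiliary results

Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\log\mathbb E e^{\theta\{h(D)-Ph\}}\le\theta^2\|h\|^2\qquad\text{if }|h|\le1\text{ and }|\theta|\le1. \tag{5}$$

Besides the inequalities of Bernstein and Hoeffding, we use four published results.

**(T1)** The Donsker–Varadhan inequality states that $\mathbb E_\nu\xi\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^\xi$.

**(T2)** (Hoeffding, 1963, Theorem 4 and Section 5.) The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Also, a U-statistic $U$ with kernel $\phi$ of order $k$, based on $N$ i.i.d. variables, satisfies $\mathbb Ee^{\lfloor N/k\rfloor U}\le(\mathbb Ee^\phi)^{\lfloor N/k\rfloor}$.

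**(T3)** (Höglund, 1978.) If $\sum_{i=1}^n a_i=0$ and $\sum_{i=1}^n a_i^2=1$, then

$$\sup_x\Big|\mathbb P\Big\{\sum_{i\in S}a_i\le x\sqrt{\rho(1-\rho)}\Big\}-\Phi(x)\Big|\le\frac{C\sum_i|a_i|^3}{\sqrt{\rho(1-\rho)}}.$$

**(T4)** (Diaconis and Shahshahani, 1987.) Obtain $S^\circ$ from $S$ by swapping a uniform element of $S$ with a uniform element of $O$. This reversible chain has spectral gap $n/(rm)$. Hence every function $\psi$ satisfies

$$\operatorname{Var}\psi(S)\le\frac{rm}n\,\mathbb E\{\psi(S)-\psi(S^\circ)\}_+^2.$$

The next lemma follows from (T4) by the quantile method in Boucheron, Lugosi and Massart (2013, Chapter 3).

**Lemma 1.** *Fix the data. Let $Z(S)=\max_vP_Sv$, where $v$ ranges over at most $M$ functions with $|v|\le1$ and $\|v\|_n\le\varrho$. For every integer $k\ge1$,*

$$\mathbb P\Big\{Z>\mathbb EZ+Ck\Big(\frac\varrho{\sqrt r}+\frac{\sqrt{\log M+k}}r\Big)\Big\}\le2^{-k}.$$

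*Proof.* Let $W=\max_vP_Sv^2$. By (T2), $\mathbb Ee^{rW}\le Me^{2r\varrho^2}$. For every event $A$ of positive probability, Jensen's inequality gives

$$\mathbb E(W\mid A)\le2\varrho^2+r^{-1}\log\{M/\mathbb P(A)\}.$$

If $v$ attains the maximum at $S$, swapping $i\in S$ with $j\in O$ lowers $Z$ by at most $|v(D_i)-v(D_j)|/r$. Also $P_Ov^2\le(n/m)\varrho^2$. Thus (T4) yields, for every $a$,

$$\operatorname{Var}\{(Z-a)_+\}\le\frac2r\,\mathbb E\{(W+\varrho^2)\mathbb I(Z>a)\}.$$

Put $\gamma^2=2r^{-1}\{3\varrho^2+r^{-1}\log(e2^kM)\}$. Since $x\log(eM/x)$ increases on $(0,1]$, the right side is at most $\pi\gamma^2$ whenever $\mathbb P(Z>a)\le\pi$ and $2^{-k}\le\pi\le1$.

Taking $a<\min Z$ gives $\operatorname{Var}Z\le\gamma^2$. By Cantelli's inequality, $\mathbb P(Z>\mathbb EZ+\gamma)\le1/2$.

If $\pi\le1/2$, Cauchy–Schwarz gives $\mathbb E(Z-a)_+^2\le2\operatorname{Var}\{(Z-a)_+\}\le2\pi\gamma^2$. Hence $\mathbb P(Z>a+2\gamma)\le\pi/2$. By induction, $\mathbb P\{Z>\mathbb EZ+(2k-1)\gamma\}\le2^{-k}$. ∎

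### A.2 Proof of Theorem 1

**(i)** Let $S,S'$ be independent subsamples with independent seeds, and put $\hat h=\ell_{\hat f_S}-\ell_{\hat f_{S'}}$. Because $B\ge2$, Condition 1 gives

$$\mathbb ER(\hat f_B)\le\mathbb ER(\hat f_S)-\tfrac12\mathbb E\|\hat h\|^2. \tag{6}$$

The out-of-bag observations are independent of $\hat f_S$, so $\mathbb EP_O\ell_{\hat f_S}=\mathbb ER(\hat f_S)$.

Given the data and $\hat f_{S'}$, the set $S$ is still uniform. Both $P_S\ell_{\hat f_{S'}}$ and $P_O\ell_{\hat f_{S'}}$ therefore have conditional mean $P_n\ell_{\hat f_{S'}}$. These two facts give the identity

$$\mathbb E\{R(\hat f_S)-P_S\ell_{\hat f_S}\}=\mathbb E(P_O-P_S)\hat h. \tag{7}$$

By (6) and (7), it remains to bound $\mathbb E\,\Xi(\hat h)$, where

$$\Xi(h)=(P_O-P_S)h-\tfrac12\|h\|^2.$$

Splitting $\Xi(h)$ into $(P_O-P)h-\frac14\|h\|^2$ and $(P-P_S)h-\frac14\|h\|^2$ gives the bound $\mathfrak C_m+\mathfrak C_r$.

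For (3), set $\theta=rm/(2n)$, which is at most $\min(r,m)$. For fixed $S$ and fixed $|h|\le1$, inequality (5) gives

$$\log\mathbb Ee^{\theta\Xi(h)}\le\{\theta^2(1/r+1/m)-\theta/2\}\|h\|^2=0.$$

Condition on the two index sets, and let $\nu_0$ be the marginal law of one fit. The fits are independent given the data. The joint law of the data and the two fits therefore has divergence $2\mathcal I$ from $P^n\otimes\nu_0\otimes\nu_0$. By (T1), $\mathbb E\,\Xi(\hat h)\le2\mathcal I/\theta$, which proves (3).

**(ii)** Subtracting one fixed loss from all the others, assume $|\ell_f|\le1$. Let $O$ be the set of indices not drawn. Its size has mean at least $n/4$ and, by the Efron–Stein inequality, variance at most $n/2$. Thus $A=\{|O|\ge n/8\}$ fails with probability at most $32/n$.

Inequality (6) still holds. The event $A$ is invariant under relabeling the indices, so (7) holds with the factor $\mathbb I(A)$ inside both expectations. The complement of $A$ contributes at most $64/n$.

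For fixed $|h|\le1$ and $0<\theta\le1$, write $v=Ph-h$. Then

$$\mathbb Ee^{\theta nP_Sv}=\mathbb E(P_ne^{\theta v})^n\le\{P\exp(e^{\theta v}-1)\}^n\le e^{Cn\theta^2\|h\|^2}.$$

Take $\theta$ to be a small absolute constant and sum over the $M^2$ loss differences. This gives

$$\mathbb E\max_h\{(P-P_S)h-\tfrac14\|h\|^2\}\le C(\log M)/n.$$

Conditionally on any $O$ in $A$, inequality (5) gives the same bound with $P_O-P$ in place of $P-P_S$. Both maxima are nonnegative, because $h=0$ is among the differences. Adding the bounds completes the proof. ∎

### A.3 Proof of Theorem 2

Let $f^*$ minimize $R$ over $\mathcal F$, and put $h_f=\ell_f-\ell_{f^*}$ and $h_S=h_{\hat f_S}$. We regard the seed as part of $S$. The symbols $\mathbb E_*$ and $\mathbb P_*$ condition on the data. The symbol $\mathbb E'$ integrates only over independent copies $S',S''$ of $S$. Define

$$\bar h=\mathbb E_*h_S,\qquad d_S^2=\mathbb E'\|h_S-h_{S'}\|^2,\qquad V=\mathbb E_*d_S^2,\qquad\hat\sigma=\|\bar h-P_n\bar h\|_n.$$

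Here $P\bar h$ is the mean excess risk of the members, and $V$ measures their disagreement. Averaging gains a fixed multiple of $V$, so we seek a bound on $P\bar h$ that costs only a small multiple of $V$. Fix $\varepsilon\in(0,1)$, to be chosen at the end.

For every subsample,

$$P\bar h=(P-P_O)\bar h-(P_S-P_O)\bar h+P_S\bar h. \tag{8}$$

The first term has a fluctuation proportional to $\hat\sigma$, which $V$ does not control. We will find a rare subsample for which the second term cancels it.

**Step 1: The level of rarity.** Let $w$ be the smallest number in $[1,\infty)$ satisfying

$$w^2\ge2\rho\log\frac{30}{\delta\,\Phi(-w)}.$$

It exists because $\rho<1$. Put $p=\Phi(-w)$ and $z=w^2/(2\rho)$, so that $e^{-z}\le\delta p/30$.

The normal tail satisfies $1/p\le6we^{w^2/2}$. If $w>1$, the defining inequality is an equality, and hence $e^{w^2/2}\le(180w/\delta)^{r/m}$. Whether or not $w=1$, we obtain

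$$w^2+\log(1/p)\le Cu,\qquad z/n\le Cu/r,\qquad1/p\le Cu^C\delta^{-r/m}. \tag{9}$$

**Step 2: Two events for the data.** For $|v|\le2$, Bernstein's inequality gives

$$|P_nv^2-Pv^2|\le C\big(\|v\|\sqrt{x/n}+x/n\big)$$

with probability at least $1-2e^{-x}$. This implies $\big|\|v\|_n-\|v\|\big|\le C\sqrt{x/n}$.

Apply this to all $h_f-h_{f'}$ and all $h_f-Ph_f$, and apply Hoeffding's inequality to all $(P_n-P)h_f$. With probability at least $1-\delta$, every one of these deviations is at most

$$\eta=C\sqrt{(\log M+y)/n}.$$

Note that $\eta^2\le C(\log M+u)/r$. On this event, the triangle inequality gives

$$\|h_S-\bar h\|_n\le d_S+\eta,\qquad\|h_S-Ph_S\|\le\hat\sigma+d_S+3\eta. \tag{10}$$

Next, $\mathbb E_*\zeta_S$ is a U-statistic of order $r$. By (T2), with probability at least $1-\delta$,

$$\mathbb E_*\zeta_S\le\log2+y/\lfloor n/r\rfloor\le2u. \tag{11}$$

For such data, Markov's inequality shows that each of the bounds

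$$d_S^2\le10V/p,\qquad\zeta_S\le20u/p \tag{12}$$

fails with $\mathbb P_*$-probability at most $p/10$.

**Step 3: The out-of-bag term.** In this step, probabilities are taken jointly over the data and $S$. Bernstein's inequality for the observations in $O$ shows that, with probability at least $1-e^{-z}$,

$$(P-P_O)h_S\le\|h_S-Ph_S\|\sqrt{2z/m}+z/m. \tag{13}$$

To pass from $h_S$ to $\bar h$, we use observations left out of two subsamples. Let $O'$ be the complement of $S'$, and define

$$G(h)=\sum_{i\in O\cap O'}\{Ph-h(D_i)\}.$$

If $h$ does not depend on $S'$, then $\mathbb E'G(h)=(m^2/n)(P-P_O)h$. Therefore

$$\frac{m^2}n(P-P_O)(\bar h-h_S)=\mathbb E'G(h_{S'}-h_S)+\mathbb E'G(h_{S''}-h_{S'}). \tag{14}$$

Set

$$\xi_1=\varepsilon p\,G(h_{S'}-h_S)-\varepsilon^2p^2n\|h_{S'}-h_S\|^2,$$

$$\xi_2=\max_{f,f'}\big\{\varepsilon G(h_f-h_{f'})-\varepsilon^2n\|h_f-h_{f'}\|^2\big\}-2\log M.$$

The function $h_{S'}-h_S$ does not depend on the observations in $O\cap O'$, so (5) gives $\mathbb Ee^{\xi_1}\le1$. Summing over pairs gives $\mathbb Ee^{\xi_2}\le1$ in the same way.

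By the inequalities of Jensen and Markov, both $\mathbb E'\xi_1$ and $\mathbb E'\xi_2$ are at most $z$ with probability at least $1-2e^{-z}$. In that case the right side of (14) is at most

$$\varepsilon pn\,d_S^2+\frac z{\varepsilon p}+\varepsilon nV+\frac{2\log M+z}\varepsilon.$$

Together with (13) and (9), this gives

$$(P-P_O)\bar h\le\|h_S-Ph_S\|\sqrt{2z/m}+C\varepsilon(p\,d_S^2+V)+\frac{C(\log M+u/p)}{\varepsilon r}. \tag{15}$$

The joint failure probability is at most $3e^{-z}\le\delta p/10$. Thus, outside a set of data of probability $\delta$, inequality (15) fails with $\mathbb P_*$-probability at most $p/10$.

From now on, fix data for which this conclusion, (10) and (11) all hold. Such data have probability at least $1-3\delta$.

**Step 4: The cancelling term.** We claim that, with $\mathbb P_*$-probability at least $p/2$,

$$(P_S-P_O)\bar h\ge\hat\sigma\sqrt{2z/m}-\frac{Cw}{pr}. \tag{16}$$

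We have $(P_S-P_O)\bar h=(n/m)(P_S-P_n)\bar h$ and $|\bar h-P_n\bar h|\le2$. If $\hat\sigma>0$, then (T3) shows that the distribution function of

$$\sqrt{\rho m}\,(P_S-P_O)\bar h/\hat\sigma$$

is within $C_0/(\hat\sigma\sqrt r)$ of $\Phi$, where $C_0$ depends only on $\rho_0$.

If $\hat\sigma\sqrt r\ge2C_0/p$, this variable exceeds $w$ with probability at least $p/2$. Since $w/\sqrt{\rho m}=\sqrt{2z/m}$, the claim follows.

Otherwise $\hat\sigma/\sqrt r\le2C_0/(pr)$, so $\hat\sigma\sqrt{2z/m}\le Cw/(pr)$. The left side of (16) has mean zero and standard deviation at most $C\hat\sigma/\sqrt r$. By Cantelli's inequality, it is at least $-C/(pr)$ with probability at least $1/2$. This again gives (16).

**Step 5: The in-bag term.** Put $\varrho=\sqrt{10V/p}+\eta$ and

$$Z(S)=\max\big\{P_S(\bar h-h_f):f\in\mathcal F,\ \|\bar h-h_f\|_n\le\varrho\big\}.$$

By (10), $\hat f_S$ is admissible in this maximum whenever (12) holds. In particular, the admissible set is nonempty. Write $q_S=Q+\zeta_S/r$.

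Condition 2 and $h_{f^*}=0$ give $P_Sh_S\le q_S$. Thus, under (12),

$$P_S\bar h\le Z(S)+q_S. \tag{17}$$

Condition 2 also gives $Z(S)\le P_S(\bar h-h_S)+q_S$, whether or not (12) holds. Since $\mathbb E_*P_n(\bar h-h_S)=0$,

$$\mathbb E_*Z\le\mathbb E_*(P_S-P_n)(\bar h-h_S)+\mathbb E_*q_S.$$

Apply (5) and (T2) to the $M$ functions $v_f=\bar h-h_f$, which are fixed given the data. This yields

$$\mathbb E_*\max_f\big\{(P_S-P_n)v_f-\varepsilon\|v_f\|_n^2\big\}\le\frac{\log M}{\varepsilon r}.$$

Using (10) and (11), we conclude that

$$\mathbb E_*Z\le Q+2\varepsilon(V+\eta^2)+\frac{\log M}{\varepsilon r}+\frac{2u}r. \tag{18}$$

Finally, apply Lemma 1 with $k=\lceil\log_2(10/p)\rceil\le Cu$. Except with $\mathbb P_*$-probability $p/10$,

$$Z(S)\le\mathbb E_*Z+Cu\Big(\frac\varrho{\sqrt r}+\frac{\sqrt{\log M+u}}r\Big). \tag{19}$$

**Step 6: Choosing the subsample.** The two bounds in (12), together with (15) and (19), fail with total probability at most $4p/10$. This is less than $p/2$, so some $S$ satisfies all of them and (16).

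Insert this $S$ in (8) and use (10), (17) and (18). The terms $\hat\sigma\sqrt{2z/m}$ cancel. Since $(d_S+3\eta)\sqrt{2z/m}\le Cu\varrho/\sqrt r$, what remains is

$$P\bar h\le2Q+C\varepsilon V+\frac{Cu\varrho}{\sqrt r}+\frac{C(\log M+u^2/p)}{\varepsilon r}.$$

Moreover, $u\varrho/\sqrt r\le\varepsilon V+10u^2/(\varepsilon pr)+\eta^2+u^2/r$. Hence

$$P\bar h\le2Q+C\varepsilon V+\frac{C(\log M+u^2/p)}{\varepsilon r}. \tag{20}$$

**Step 7: Finitely many members.** Given the data, the variables $P(h_{S_b}-\bar h)$ are independent, centered and bounded by one. Their second moments are at most $V$. By (5), with probability at least $1-\delta$,

$$\frac1B\sum_bPh_{S_b}\le P\bar h+\varepsilon V+\frac y{\varepsilon B}.$$

Let $U$ be the average of $\|h_{S_b}-h_{S_{b'}}\|^2$ over $b\ne b'$. It is a U-statistic with mean $V$ and kernel in $[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, (T2) gives $U\ge V/2-y/\lfloor B/2\rfloor$ with probability at least $1-\delta$.

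By Condition 1,

$$\mathcal E(\hat f_B)\le\frac1B\sum_bPh_{S_b}-\frac U2\le P\bar h+\Big(\varepsilon-\frac14\Big)V+\frac{Cy}{\varepsilon B}.$$

Substitute (20), and choose $\varepsilon$, depending only on $\rho_0$, so that the total coefficient of $V$ is nonpositive. By (9), we obtain (4) with probability at least $1-5\delta$. Replacing $\delta$ by $\delta/5$ changes only the constant. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

We approximate the partial likelihood by an average of independent losses, as in the linearization of Lin and Wei (1989). Define

$$\ell_g(D)=\Delta\{\log\mu_g(T)-g(\mathbf X)\}+\int_0^{\tau_n}Y(t)\Big\{\frac{e^{g(\mathbf X)}}{\mu_g(t)}-1\Big\}\bar\lambda(t)\,dt.$$

The integral has mean zero, so $P\ell_g=R(g)$. This loss depends on $P$ and is used only in the analysis. Constants in the next two lemmas depend only on $F$ and $\kappa$.

**Lemma 2.** *Under Condition 3, Condition 1 holds with $\beta=C\Lambda_*$, and hence with any larger $\beta$.*

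*Proof.* Let $\nu(dt)=P(T\ge t)\bar\lambda(t)\,dt$, and define the quadratic form $\mathcal V(v)=\int\operatorname{Var}_t\{v(\mathbf X)\}\,\nu(dt)$.

The second derivative of $R$ at $g$ in direction $v$ is the same integral, with the variance taken under the tilted density $e^g/\mu_g(t)$. This density lies in $[e^{-2F},e^{2F}]$. Thus $R-\frac12e^{-2F}\mathcal V$ is convex on $\{\|g\|_\infty\le F\}$, and

$$R\Big(\frac1B\sum_bg_b\Big)\le\frac1B\sum_bR(g_b)-\frac{e^{-2F}}{4B^2}\sum_{b,b'}\mathcal V(g_b-g_{b'}). \tag{21}$$

Let $v=g-g'$ and $a(t,\mathbf x)=v(\mathbf x)-\log\{\mu_g(t)/\mu_{g'}(t)\}$. The logarithm is an average of tilted means of $v$ along the segment from $g'$ to $g$. It therefore differs from $\mathbb E_tv$ by at most $e^{2F}(\operatorname{Var}_tv)^{1/2}$. Hence $\mathbb E_ta^2\le C\operatorname{Var}_tv$. Also,

$$|\ell_g-\ell_{g'}|\le\Delta|a(T,\mathbf X)|+e^{2F}\int_0^{\tau_n}Y(t)|a(t,\mathbf X)|\bar\lambda(t)\,dt.$$

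By Condition 3, the first term has second moment at most $\kappa\int\mathbb E_ta^2\,d\nu$. By Cauchy–Schwarz, the second has second moment at most $e^{4F}\Lambda_*\int\mathbb E_ta^2\,d\nu$.

Thus $\|\ell_g-\ell_{g'}\|^2\le C\Lambda_*\mathcal V(g-g')$. Together with (21) and $|\ell_g|\le C\Lambda_*$, this proves the lemma. ∎

**Lemma 3.** *Under Condition 3, there is a constant $C_1$ such that, for every fixed $g\in\mathcal F$, the remainder $e_S(g)=R_S(g)-P_S\ell_g$ satisfies*

$$\mathbb E\exp\Big\{\frac{r|e_S(g)|}{C_1\Lambda_*}\Big\}\le2.$$

*Proof.* Write $\|\xi\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|\xi|/c}\le2\}$. Let $Y_S=\sum_{i\in S}Y_i$ and $N_S=\sum_{i\in S}N_i$.

Let $a(t)$ and $b(t)$ be the averages, over the risk set in $S$, of $e^{g(\mathbf X_i)}/\mu_g(t)-1$ and $\lambda(t\mid\mathbf X_i)/\bar\lambda(t)-1$. Set them to zero when undefined. Both are bounded and predictable, and $|\log(1+a)|\le2F$.

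The process $N_S$ has intensity $(1+b)Y_S\bar\lambda$. Writing $\widetilde N_S$ for its compensated version,

$$r\,e_S(g)=\int_{(\tau_n,\infty)}\log(1+a)\,dN_S+\int_0^{\tau_n}\log(1+a)\,d\widetilde N_S+\int_0^{\tau_n}\{(1+b)\log(1+a)-a\}Y_S\bar\lambda\,dt.$$

Call the three terms $J_1,J_2,J_3$. The number of $T_i>\tau_n$ in $S$ is binomial with mean at most one, so $\|J_1\|_{\psi_1}\le C$.

Put $A=\int_0^{\tau_n}(a^2+b^2)Y_S\bar\lambda\,dt$. Given the risk set at time $t$, each of $a(t)$ and $b(t)$ is an average of $Y_S(t)$ independent, bounded, centered variables. Hoeffding's inequality gives $\|Y_S(t)\{a(t)^2+b(t)^2\}\|_{\psi_1}\le C$. Integrating, $\|A\|_{\psi_1}\le C\Lambda_*$. Taylor's theorem gives $|J_3|\le CA$.

For $\theta=\pm1$, the process

$$t\mapsto\exp\Big[\theta\int_0^t\log(1+a)\,dN_S-\int_0^t\{(1+a)^\theta-1\}(1+b)Y_S\bar\lambda\Big]$$

is a nonnegative local martingale starting at one. Since $(1+a)^\theta-1-\theta\log(1+a)\le Ca^2$, it follows that $\mathbb Ee^{\theta J_2-CA}\le1$. Hence $\|(|J_2|-CA)_+\|_{\psi_1}\le C$. The triangle inequality completes the proof. ∎

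*Proof of Theorem 3.* **(i)** If $\mathcal H<\mathcal I$, round every member to a $1/n$-net of size $e^{\mathcal H}$. This changes the training loss and the ensemble risk by at most $2/n$. We may therefore assume $\mathcal I\le\mathcal H$.

Lemma 2 and Theorem 1 give (3) with $\beta=C\Lambda_*$. Apply (T1) with the product of the laws of the subsample and of $\hat g_S$ as reference measure. By Lemma 3,

$$\mathbb E|e_S(\hat g_S)|\le C_1\Lambda_*(\mathcal I+\log2)/r.$$

This proves the first inequality. For the second, every fixed $g\in\mathcal F$ satisfies

$$\mathbb ER_S(\hat g_S)\le\mathcal Q_r+\mathbb ER_S(g)\le\mathcal Q_r+R(g)+C_1\Lambda_*/r.$$

**(ii)** Assume $\mathcal H<\infty$, and round the members to a net $\mathcal N$ of size $M=e^{\mathcal H}$. If $M=1$, the excess risk is at most $4/n$. Otherwise define

$$\zeta_S=\log\Big[\frac1M\sum_{g\in\mathcal N}\exp\Big\{\frac{r|e_S(g)|}{C_1\Lambda_*}\Big\}\Big].$$

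Then $\zeta_S\ge0$, $\mathbb Ee^{\zeta_S}\le2$, and $\max_{\mathcal N}|e_S|\le C_1\Lambda_*(\mathcal H+\zeta_S)/r$.

Take $\beta\ge2C_1\Lambda_*$ in Lemma 2. The rounded learner satisfies Condition 2 on $\mathcal N$, with $Q$ replaced by $Q+2/n+2C_1\Lambda_*\mathcal H/r$. Apply Theorem 2. Undoing the rounding in the ensemble and in the oracle costs at most $4/n$. ∎

*Proof of Corollary 2.* Part (i) follows from Theorem 3 and (2).

For (ii), we use the information bound of Pensia, Jog and Loh (2018). Given the data, compare the parameter path with the path obtained by setting every $\mathbf G_k$ to zero. By the chain rule, their divergence is at most $\sum_k\eta_k^2/(2\sigma_k^2)$. The second path does not depend on the data, so this sum bounds $\mathcal I$. Apply Theorem 3(i). ∎

### A.5 Proof of Theorem 4

**(i)** Let $X$ be a uniform sign, let the hazard be $e^{\theta X}$, and censor at time 1. Take $\mathcal F=\{x,-x\}$. Uniformly for $t\le1$,

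$$\mathbb E_tX=-\theta t+O(\theta^2),\qquad\mathbb E(X\mid T=t,\Delta=1)=\theta(1-t)+O(\theta^2).$$

Since $\mu_{\pm x}(t)=(1\pm\tanh1\cdot\mathbb E_tX)\cosh1$,

$$R(-x)-R(x)=2\theta\int_0^1(1-t+t\tanh1)e^{-t}\,dt+O(\theta^2).$$

At $\theta=\pm n^{-1/2}$, the best elements of $\mathcal F$ differ, and choosing the wrong one costs at least $cn^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence. Every test between them therefore errs with probability bounded away from zero under one of the two.

**A Gaussian limit for (ii) and (iii).** We use local asymptotics of the kind studied by Bühlmann and Yu (2002). Let $\mathbf X$ consist of $d$ independent uniform signs. Take unit baseline hazard and censor at $\tau=\log2$.

Put $g_{\boldsymbol\theta}(\mathbf x)=\sqrt{2/n}\,\boldsymbol\theta^\top\mathbf x$. The truth is $g_{\boldsymbol\theta_0}$, and the class is $\{g_{\boldsymbol\theta}:\boldsymbol\theta\in\Theta\}$ for a fixed finite set $\Theta$.

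As functions of the regression coefficient, $R$ and $R_S$ have bounded third derivatives. Their Hessians at the truth converge to $\frac12\mathbf I_d$, because the event probability tends to $1/2$. The gradient of $R$ at the truth is zero. The gradient of $R_S$ there is

$$-\frac1r\sum_{i\in S}\int_0^\tau\{\mathbf X_i-\bar{\mathbf X}_S(t)\}\,d\widetilde N_i(t)=-\frac1r\sum_{i\in S}\mathbf X_i\widetilde N_i(\tau)+o_p(n^{-1/2}).$$

Here $\widetilde N_i$ is the compensated counting process, and the weighted risk-set mean $\bar{\mathbf X}_S(t)$ tends to zero uniformly in probability. Consequently, uniformly on bounded sets,

$$n\{R(g_{\boldsymbol\theta})-R(g_{\boldsymbol\theta_0})\}\to\tfrac12|\boldsymbol\theta-\boldsymbol\theta_0|^2,$$

$$n\{R_S(g_{\boldsymbol\theta})-R_S(g_{\boldsymbol\theta_0})\}=\tfrac12|\boldsymbol\theta-\boldsymbol\theta_0|^2-(\boldsymbol\theta-\boldsymbol\theta_0)^\top\mathbf U_S+o_p(1),$$

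where $\mathbf U_S=\sqrt{2n}\,r^{-1}\sum_{i\in S}\mathbf X_i\widetilde N_i(\tau)$.

Two subsamples overlap in $\rho^2n+o_p(n)$ indices. By the Lindeberg theorem, any fixed number of the vectors $\mathbf U_{S_b}$ converge jointly to $\boldsymbol\xi+\varsigma\boldsymbol\xi_b$. Here $\varsigma^2=(1-\rho)/\rho$, and $\boldsymbol\xi,\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ are independent standard normal vectors.

Let $\mathbf W=\boldsymbol\theta_0+\boldsymbol\xi+\varsigma\boldsymbol\xi_1$, and let $\Pi$ be the nearest-point map onto $\Theta$. It is continuous outside a null set. The mean of the first $B_0$ fitted parameters differs from the mean of all $B$ by $O(B_0^{-1/2})$ in $L_2$, uniformly in $n$. Letting $n\to\infty$ and then $B_0\to\infty$ gives

$$n\,\mathcal E(\hat g_B)\ \xrightarrow{d}\ \tfrac12\big|\mathbb E\{\Pi(\mathbf W)\mid\boldsymbol\xi\}-\boldsymbol\theta_0\big|^2-\tfrac12\min_{\boldsymbol\theta\in\Theta}|\boldsymbol\theta-\boldsymbol\theta_0|^2. \tag{22}$$

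The left side is bounded, so its expectation also converges.

**(ii)** First take $d=3$ and $\boldsymbol\theta_0=\rho^{-1/2}\mathbf e_1$. Let $\mathcal N$ be an $\eta$-net of the unit sphere that contains $\mathbf e_1$, with $\eta=\sqrt{1-\rho}/4$ and $\log|\mathcal N|\le C\log\{e/(1-\rho)\}$. Set $\Theta=a\mathcal N$, with $a>0$ chosen below.

Then $\Pi(\mathbf W)=a\mathbf v$, where $\mathbf v$ is a unit vector within $\eta$ of $\mathbf W/|\mathbf W|$. The expectation of the limit in (22) is

$$\frac a{\sqrt\rho}\,\mathbb E(1-v_1)-\frac{a^2}2\,\mathbb E\operatorname{tr}\operatorname{Cov}(\mathbf v\mid\boldsymbol\xi).$$

Since $\sqrt\rho\,\mathbf W\sim N(\mathbf e_1,\mathbf I_3)$, we have $\mathbb E(1-v_1)\ge\frac34\Phi(-1)\ge0.1$ and $\mathbb E|\mathbf W|^{-2}\le\rho$.

The Jacobian of $\mathbf W/|\mathbf W|$ has squared Frobenius norm $2/|\mathbf W|^2$. The Gaussian Poincaré inequality in $\boldsymbol\xi_1$ therefore gives

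$$\mathbb E\operatorname{tr}\operatorname{Cov}(\mathbf v\mid\boldsymbol\xi)\le2\eta^2+4\varsigma^2\rho\le5(1-\rho).$$

With $a=1/\{50\sqrt\rho\,(1-\rho)\}$, the limiting expectation is at least $10^{-3}/\{\rho(1-\rho)\}$.

For general $k$, take $d=3k$ and the $k$-fold product of this construction. Both $\Pi$ and the limit (22) separate over the $k$ blocks, so the bound is multiplied by $k$.

**(iii)** Take $d=1$, $\theta_0=1$ and $\Theta=\{-a,a\}$. The limiting weight on the better candidate is $q=\Phi\{(1+\xi)/\varsigma\}$. The limit in (22) equals $2a(1-q)(1-aq)$.

If $\xi<-1-\varsigma\sqrt{2\log a}$, then $q<\Phi(-\sqrt{2\log a})\le1/(2a)$, and the limit exceeds $a/2$. The portmanteau theorem gives the claim. ∎

## References

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2024). Majority-of-three: the simplest optimal learner? *COLT*.

Audibert, J.-Y. (2004). Aggregated estimators and empirical complexity for least square regression. *Ann. Inst. H. Poincaré Probab. Statist.* 40.

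Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* 18.

Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

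Ghosal, S., Meng, X., Sun, Y. and Li, Y. (2026). Inference for heterogeneous treatment effects with deep survival learners. arXiv:2611.23090.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Höglund, T. (1978). Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.* 5.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *NeurIPS*.

Larsen, K. G. (2023). Bagging is an optimal PAC learner. *COLT*.

Lecué, G. and Mendelson, S. (2009). Aggregation via empirical risk minimization. *Probab. Theory Related Fields* 145.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* 42.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

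Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* 84.

Maillard, G., Arlot, S. and Lerasle, M. (2021). Aggregated hold-out. *J. Mach. Learn. Res.* 22.

Meng, X. and Li, Y. (2025). Inference for deep neural network estimators in generalized nonparametric models. arXiv:2504.09347.

Pensia, A., Jog, V. and Loh, P.-L. (2018). Generalization error bounds for noisy, iterative algorithms. *ISIT*.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
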